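\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\xd}{\mathbf{x}_{\mathrm{d}}}
\newcommand{\pd}{p_{\mathrm{d}}}
\newcommand{\ds}{\delta_{\mathrm{s}}}
\newcommand{\dc}{\delta_{\mathrm{c}}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\TV}{\mathrm{TV}}

\title{BOSS Beyond NP: One-Shot Synthesis of Adversarial Examples Is $\ER$-Hard Even for Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial examples are often required to look like a reference image while producing a prescribed classifier output. Alkhouri, Velasquez and Atia formalized this task as Bidirectional One-Shot Synthesis (BOSS) and stated that it is \textbf{NP-complete}. We prove a stronger lower bound for simpler classifiers. With the distances used in their algorithm, structural similarity (SSIM) and Jensen--Shannon divergence, BOSS is hard for the existential theory of the reals, $\ER$. This holds without any hidden layer and for every fixed pair of rational tolerances in $(0,1)$. When target logits must be matched exactly, the problem is $\ER$-complete. Hence BOSS is not in \textbf{NP} unless $\mathbf{NP}=\ER$. We also show that the best polynomial-time approximation factor for the SSIM distortion of a targeted attack on a linear classifier is $\Theta(C_1^{-1/2})$ unless $\mathbf{P}=\mathbf{NP}$, where $C_1\le C_2$ are the small stabilizing constants of SSIM. For the standard constants, a factor of $49$ is \textbf{NP-hard}.
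\end{abstract}

\section{Introduction}

The cost of testing a classifier's robustness depends on the model and on how closeness is measured. In the BOSS problem \cite{boss}, one is given a classifier $p(\cdot\,;\theta)$, a reference $\xd$ and a target distribution $\pd$, and seeks an input $\x$ with $d(\x,\xd)\le\ds$ and $D(p(\x;\theta),\pd)\le\dc$. Theorem~1 of \cite{boss} states that this problem is \textbf{NP-complete}. Its reduction uses a hidden ReLU layer, the mean square error (MSE) and $\dc=0$. The algorithm and experiments of that paper instead use SSIM \cite{ssim} and the Jensen--Shannon (JS) divergence. Here we study the problem with these two distances.

Much is known about related questions for ReLU networks. Reachability is \textbf{NP-complete} \cite{katz,salzer}, and hardness persists with one hidden layer and one output \cite{fgs}. There are also parameterized lower bounds in the input dimension \cite{fghs} and inapproximability results for the minimum distortion \cite{weng}. These results draw their hardness from the hidden units. Hardness for the class $\ER\supseteq\mathbf{NP}$ (see \cite{compendium}) is known for networks with curved activations \cite{wurm23}, and verification with smooth activations is tied to Tarski's exponential function problem \cite{isac}. It is also known when the weights are unknowns, as in training \cite{akm} and in Wurm's recent theorem on linear networks with uncertain parameters \cite{wurm26}. In our instances the weights are given and the logits are affine. On the imaging side, SSIM has quasi-convexity properties on a single window \cite{brunet}, and such properties have been used for optimization \cite{channappayya,otero}. We are not aware of an earlier hardness theorem for its sliding-window average.

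This paper makes three contributions. First, we prove that BOSS with SSIM and JS is $\ER$-hard for linear classifiers at all fixed rational tolerances in $(0,1)$, and that its exact-output version is $\ER$-complete. This strengthens the hardness half of the theorem in \cite{boss}, and refutes the membership half unless $\mathbf{NP}=\ER$. Second, we show that the output constraint alone can cause $\ER$-hardness, using the MSE and total variation distance. Third, we show that \textbf{NP}-hardness survives large gaps in both constraints, even for ordinary targeted attacks, and we give an algorithm that matches the resulting bound up to an absolute constant.

\section{Problem Formulation \& Characterization}

A classifier is $p(\x;\theta)=\mathrm{softmax}(z(\x))$, where $z:\mathbb{R}^N\to\mathbb{R}^M$ is a ReLU network with rational parameters $\theta$. We call it \emph{linear} if $z$ is affine.

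For SSIM, inputs are $n\times n$ images. Fix a window size $w\ge3$, positive rational weights $(\omega_{ij})_{i,j\le w}$ of sum $1$, and rational constants $C_1,C_2>0$. Each $w\times w$ window inside a pair of images $\x,\y$ has weighted means $\mu_x,\mu_y$, variances $\sigma_x^2,\sigma_y^2$ and covariance $\sigma_{xy}$. Its score is
\begin{equation}\label{eq:ssim}
S=\frac{2\mu_x\mu_y+C_1}{\mu_x^2+\mu_y^2+C_1}\cdot
\frac{2\sigma_{xy}+C_2}{\sigma_x^2+\sigma_y^2+C_2}.
\end{equation}
Both factors lie in $[-1,1]$, so the \emph{deficit} $1-S$ is nonnegative. The index $I$ is the average of $S$ over all $(n-w+1)^2$ overlapping windows, and $d=1-I$ is the average deficit. Truncating $d$ at $1$ has no effect on tolerances below $1$.

Let $\alpha$ be the total weight of the even rows of the window, and $\beta$ that of the odd rows other than the first. We assume
\begin{equation}\label{eq:v}
C_2<v:=\frac{\alpha\beta}{\alpha+\beta}.
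\end{equation}
Uniform windows and the usual $11\times11$ Gaussian window, with weights rounded to positive rationals, have $\alpha,\beta\ge1/4$ and so $v\ge1/8$. The standard constants for pixels in $[0,1]$ are $C_1=10^{-4}$ and $C_2=9\cdot10^{-4}$, so \eqref{eq:v} holds for them.

With logarithms in base $2$ and $0\log0=0$, the JS divergence is
\begin{equation}\label{eq:js}
\begin{gathered}
\JS(p,q)=1+\tfrac12\sum_i\chi(p_i,q_i),\\
\chi(s,t)=s\log s+t\log t-(s+t)\log(s+t).
\end{gathered}
\end{equation}
The function $\chi$ is homogeneous of degree one, $\chi(s,0)=0$, and $\chi(s,t)$ strictly decreases in $s$ when $t>0$.

\begin{definition}[BOSS Problem \cite{boss}]
Fix distances $d$ and $D$. Given a classifier, a reference $\xd$, a distribution $\pd$ and tolerances $\ds,\dc$, decide whether some $\x\in\mathbb{R}^N$ satisfies $d(\x,\xd)\le\ds$ and $D(p(\x;\theta),\pd)\le\dc$. All data are rational. In the \emph{exact-output} version, $\dc=0$ and $\pd$ is instead the softmax of a given rational vector.
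\end{definition}

The exact-output version is the form used in the reduction of \cite{boss}. All our lower bounds also hold when $\x$ is confined to $[0,1]^N$.

\begin{definition}[ETR-INV Problem]
Given equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$, decide whether they have a common solution with every variable in $[1/2,2]$.
\end{definition}

This problem is $\ER$-complete \cite{aam}. That is, it is polynomial-time equivalent to deciding existential sentences about polynomial equations and inequalities over the reals.

\begin{theorem}\label{thm:main}
Let $d=1-I$ and $D=\JS$, and fix rationals $\ds\in(0,1)$ and $\dc\in[0,1)$.
\begin{enumerate}
\item[(a)] BOSS is $\ER$-hard for linear classifiers. It is also $\ER$-hard for classifiers with one hidden layer and a number of classes that depends only on $\dc$.
\item[(b)] The exact-output version is $\ER$-complete for linear classifiers, for two-class classifiers with one hidden layer, and for general ReLU classifiers.
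\end{enumerate}
\end{theorem}

\begin{proof}
For membership in (b), introduce a real variable for each pixel, neuron and window score. ReLU relations are semialgebraic. Equation \eqref{eq:ssim} becomes polynomial after its positive denominators are cleared. The output constraint prescribes the differences between logits. Together these give an existential sentence of polynomial size.

For hardness we reduce from ETR-INV. The classifier will enforce linear equations, and the single SSIM inequality will enforce many quadratic equations at once. Below, a constant may depend on the SSIM parameters and the tolerances, but not on the instance.

\medskip\noindent\textbf{Step 1: Ellipses.}
Let $a>0$ be any rational constant. Replace each range condition $\xi\in[1/2,2]$ by
\[
s=\xi-\tfrac54,\qquad s^2+at^2=\tfrac9{16},
\]
and each equation $\xi\xi'=1$ by
\[
s=\tfrac12(\xi+\xi'),\quad s'=\tfrac12(\xi-\xi'),\quad
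s^2+at^2=5,\quad s'^2+at^2=4,
\]
using fresh variables each time. The first pair is solvable exactly when $\xi\in[1/2,2]$. The second group implies $\xi\xi'=s^2-s'^2=1$. Conversely, if $\xi\xi'=1$ and both variables are in range, then $s^2\le4$ and a suitable $t$ exists.

We thus obtain an equivalent system in a real vector $\zeta$. It consists of linear equations and \emph{ellipse equations} $s^2+at^2=\rho$ with $\rho\in\{9/16,4,5\}$.

\medskip\noindent\textbf{Step 2: Isolating one window.}
The images $\x$ and $\y=\xd$ will equal $1/2$ outside certain rectangular patches. Each patch occupies its own square tile, with a margin of at least $w$ on every side. The exception is that patches called \emph{cells} touch the top border of the image. A window meets at most one patch, and has deficit zero if it meets none. The deficit of a patch is the sum of the deficits of the windows meeting it. It does not depend on the choice of tile.

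We construct two cells, labelled $+$ and $-$. Their reference pixels are fixed rationals in $[0,1]$. Their $\x$-pixels are rational affine functions of $(s,t)\in\mathbb{R}^2$, and lie in $[0,1]$ when $r:=s^2+at^2\le5$. For all $(s,t)$, their deficits will be
\begin{equation}\label{eq:cell}
\Gamma_+-\frac{b_+}{g_++r}
\qquad\text{and}\qquad
\Gamma_-+\frac{b_-}{g_-+r},
\end{equation}
with rational constants satisfying $b_\pm>0$ and $g_+>g_->0$. The construction also determines $a$.

A cell has $w$ rows and $3w-2$ columns. Its reference has value $y_i$ throughout row $i$, where
\[
y_1=m:=\frac{\alpha}{\alpha+\beta},\qquad
y_i=1\ \ (i\text{ even}),\qquad y_i=0\ \ (i\ge3\text{ odd}).
\]
Put $\tilde y_i=y_i-m$. For $1\le j\le2w-1$, let $W_j$ be the window on columns $j,\dots,j+w-1$ of the cell. In $W_j$ we have $\mu_y=m$, $\sigma_y^2=v$, and
\[
\nu_j:=2\sigma_{xy}+C_2
=C_2+2\sum_{i,l}\omega_{il}\,\tilde y_i\,x_{i,j+l-1}.
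\]
Since $\tilde y_1=0$, the first row of $\x$ does not affect any $\nu_j$.

Start with $x_{ij}=1/2-\kappa_0\tilde y_i$, where $\kappa_0=C_2/(2v)<1/2$. These pixels lie in $(0,1)$, and every $\nu_j$ is zero. Inside the central window $W_w$, replace $\kappa_0$ by $\kappa_\pm=(C_2\mp\eta)/(2v)$, so that $\nu_w=\pm\eta$.

Next restore $\nu_j=0$ for all $j\ne w$. For $j=w+1,\dots,2w-1$ in this order, adjust $x_{2,j+w-1}$. For $j=w-1,\dots,1$ in this order, adjust $x_{2,j}$. Each adjusted pixel has a nonzero coefficient in $\nu_j$, and belongs neither to $W_w$ nor to a window treated earlier. The resulting pixels are affine in $\eta$ and equal the starting values at $\eta=0$. Fix a rational $\eta>0$ so small that, for both signs, they lie in $(0,1)$ and $\kappa_\pm\in(0,1/2)$.

The space $U=\{u\in\mathbb{R}^w:\sum_l\omega_{1l}u_l=0\}$ has dimension $w-1\ge2$. Give it the inner product $\sum_l\omega_{1l}u_lu'_l$. Choose nonzero orthogonal rational vectors $e,f\in U$, and set $a=\|f\|^2/\|e\|^2$. To the first row of $W_w$, add $u=se+tf$ in the $+$ cell and $u=2(se+tf)$ in the $-$ cell. Scaling $e$ and $f$ by a common small rational keeps these pixels in $[0,1]$ for $r\le5$.

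Because the cell touches the top border, only the windows $W_j$ contain variable pixels. For $j\ne w$ their score is identically zero, since $\nu_j=0$. In $W_w$ we have $\mu_x=1/2$ and $\sigma_x^2=\kappa_\pm^2v+\|u\|^2$. Its score is therefore
\[
\frac{\pm\ell\eta}{c_\pm+\|u\|^2},\qquad
\ell=\frac{m+C_1}{1/4+m^2+C_1},\qquad
c_\pm=(1+\kappa_\pm^2)v+C_2.
\]
Here $\|u\|^2$ equals $\|e\|^2r$ in the $+$ cell and $4\|e\|^2r$ in the $-$ cell. All other windows contribute rational constants. This proves \eqref{eq:cell} with $g_+=c_+/\|e\|^2$ and $g_-=c_-/(4\|e\|^2)$. Finally, $\kappa_-<1/2$ gives $c_-<4c_+$, so $g_+>g_-$.

\medskip\noindent\textbf{Step 3: A deficit minimized on an ellipse.}
For each of the three values of $\rho$, choose a rational $\gamma_\rho>0$ such that both numbers $k_\pm=\gamma_\rho(g_\pm+\rho)^2/b_\pm$ are integers. A \emph{gadget} for $s^2+at^2=\rho$ consists of $k_+$ cells of type $+$ and $k_-$ cells of type $-$, all with the same $(s,t)$. By \eqref{eq:cell} and the identity
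\[
\frac{(g+\rho)^2}{g+r}=g+2\rho-r+\frac{(r-\rho)^2}{g+r},
\]
its deficit is $\Gamma_\rho+\Pi_\rho(r)$, where $\Gamma_\rho$ is a rational constant and
\begin{equation}\label{eq:penalty}
\Pi_\rho(r)=\frac{\gamma_\rho(g_+-g_-)(r-\rho)^2}{(g_++r)(g_-+r)}.
\end{equation}
Thus $\Pi_\rho(r)\ge0$, with equality exactly at $r=\rho$. Also $\Gamma_\rho\ge0$, since it is the deficit at $r=\rho$.

\medskip\noindent\textbf{Step 4: Meeting the input tolerance.}
A \emph{filler} is a $B\times B$ patch in which the rows of $\y$ alternate between $0$ and $1$, and $\x=1-\y$. A window inside it has $\sigma_{xy}=-\alpha(1-\alpha)\le-v$. The first factor in \eqref{eq:ssim} is then positive and, by \eqref{eq:v}, the second is negative. So the filler has rational deficit $\Gamma_F\ge(B-w+1)^2$. Use tiles of side $T=B+2w$, with a constant $B\ge3w$ large enough that $\Gamma_F>\ds T^2$.

Choose a constant integer $k\ge1$ such that $k\ds/\Gamma_F$ and the three numbers $k\Gamma_\rho/\Gamma_F$ are integers. Let $E$ be the sum of $\Gamma_\rho$ over all ellipse equations. Take $n=L+w-1$, where $L$ is a multiple of $kT$. The image has $L^2$ windows and contains an $(L/T)\times(L/T)$ array of tiles starting at its top left corner.

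Place $k$ copies of every gadget in the top row of tiles. In the other rows place
\[
F=(\ds L^2-kE)/\Gamma_F
\]
fillers. This number is an integer. Since $\ds T^2/\Gamma_F<1$, we can choose $L$ linear in the instance size so that the cells fit and $0\le F\le(L/T)(L/T-1)$.

We have now defined $\xd$ and a rational affine map $\Phi$ from assignments $\zeta$ to images. For every real $\zeta$,
\begin{equation}\label{eq:total}
d(\Phi(\zeta),\xd)=\ds+\frac{k}{L^2}\sum\Pi_\rho(s^2+at^2),
\end{equation}
where the sum is over the ellipse equations. Let $\mathcal A$ be the image under $\Phi$ of the solutions of the \emph{linear} equations of Step~1. Gaussian elimination gives, in polynomial time, rational affine functions $h_1,\dots,h_J$ whose common zero set is $\mathcal A$. If $\mathcal A$ is empty, take $h_1\equiv1$.

\medskip\noindent\textbf{Step 5: Meeting the output tolerance.}
We construct a classifier and a target such that
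\begin{equation}\label{eq:out}
\JS(p(\x;\theta),\pd)\le\dc\iff\x\in\mathcal A.
\end{equation}
If $\dc=0$, take $\pd$ uniform. Use either the affine logits $(0,h_1,\dots,h_J)$ or the two logits $(0,\sum_j|h_j|)$, which need one hidden layer. These are also exact-output instances.

Now let $\dc>0$. We first find a rational distribution with a zero entry whose divergence from uniform is exactly $\dc$. Call a list of $M$ nonnegative integers $q_i$ \emph{balanced} if its sum is $M$. Define its value as the divergence of $(q_i/M)_i$ from uniform, namely
\[
1+\frac1{2M}\sum_i\big(q_i\log q_i-(q_i+1)\log(q_i+1)\big).
\]
Concatenating balanced lists averages their values in proportion to their lengths. The list $(1)$ has value $0$. For $j\ge1$, pad the list $(2^j,2^j+1,\dots,2^{j+1}-1)$ with zeros to length $2^{j-1}(3\cdot2^j-1)$. It is balanced and contains a zero. Its sum above telescopes to $-(j+2)2^j$, so its value is
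\[
1-\frac{j+2}{3\cdot2^j-1}.
\]
These values are rational and tend to $1$. Hence some concatenation of copies of one such list with copies of $(1)$ has value $\dc$. For example, $(3,2,0,0,0,1,1,1,1,1)$ has value $1/5$.

Repeat the list $2J$ times and normalize it to obtain $\pd$, on $M$ classes in total. Assign the logits $\pm h_1,\dots,\pm h_J$ to $2J$ classes of target probability zero, and logit $0$ to all others. The softmax denominator is
\[
Z=M+\sum_j(2\cosh h_j(\x)-2)\ge M,
\]
with equality exactly on $\mathcal A$. By \eqref{eq:js},
\[
\JS(p(\x;\theta),\pd)=1+\tfrac12\sum_{i:\,\pd(i)>0}\chi(1/Z,\pd(i)).
\]
This equals $\dc$ at $Z=M$ and strictly increases with $Z$, which proves \eqref{eq:out}. For a constant number of classes, use the list once and give one zero-target class the logit $\sum_j|h_j|$. Again $Z\ge M$, with equality exactly on $\mathcal A$.

\medskip
The construction takes polynomial time. It remains to compare the two instances.

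($\implies$) A solution of the ETR-INV instance extends to a solution $\zeta$ of the system in Step~1. The image $\x=\Phi(\zeta)$ lies in $\mathcal A$, and it lies in $[0,1]^N$ because every cell has $r\le5$. By \eqref{eq:total} and \eqref{eq:out}, it satisfies both BOSS constraints.

($\impliedby$) Let $\x\in\mathbb{R}^N$ satisfy both constraints. By \eqref{eq:out}, $\x=\Phi(\zeta)$ for some $\zeta$ satisfying the linear equations. By \eqref{eq:total}, every penalty \eqref{eq:penalty} vanishes. So $\zeta$ satisfies the ellipse equations and yields a solution of the ETR-INV instance.
\end{proof}

The membership argument in \cite{boss} checks a given tensor $\x$, but does not show that a feasible tensor has a short description. Indeed, there need not be a rational one. Apply our reduction to $\xi_1=1$, $\xi_1+\xi_2=\xi_3$, $\xi_2\xi_3=1$. For every feasible image, $\xi_3=(1+\sqrt5)/2$ is a rational affine function of the pixels.

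Membership in \textbf{NP} does hold for the exact-output version with the MSE: guess the ReLU activation pattern and solve a convex quadratic program \cite{ktk}. For linear classifiers no guess is needed. For them, replacing the MSE by SSIM thus turns a problem in \textbf{P} into an $\ER$-complete one.

A positive output tolerance can cause $\ER$-hardness even with the MSE. We show this for total variation, $\TV(p,q)=1-\sum_i\min(p_i,q_i)$.

\begin{theorem}\label{thm:tv}
Let $d$ be the MSE and $D=\TV$. For all fixed rationals $\ds>0$ and $\dc\in(0,1)$, BOSS is $\ER$-hard for linear classifiers.
\end{theorem}

\begin{proof}
Take the system of Step~1 with $a=1$, in variables $\zeta_1,\dots,\zeta_N$. Its solutions lie in $[-3,3]^N$. As in the standard reduction to one quartic, clear denominators and let $Q$ be the sum of the squared residuals. For a large constant integer $K$, write
\[
Q\big(K(u_1-1),\dots,K(u_N-1)\big)=Q_+(u)-Q_-(u).
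\]
Here $Q_+$ and $Q_-$ are nonempty sums of monic monomials of degree at most four, with repetitions allowed. There are polynomially many terms, since each equation has boundedly many variables and bounded coefficients. Note that $Q_+\ge Q_-$.

Let $\xd=(1/2,\dots,1/2)$ and $u_i=\exp(x_i-1/2)$. Write $\dc=n_+/(n_++n_-)$ with positive integers $n_\pm$. For each term of $Q_\pm$, create $n_\pm$ classes whose logit is the natural logarithm of that term. These logits are affine in $\x$. Let $\pd$ be uniform on the set $\mathcal B$ of classes coming from $Q_-$. The mass that $p=p(\x;\theta)$ gives to $\mathcal B$ is
\[
p(\mathcal B)=\frac{n_-Q_-}{n_+Q_++n_-Q_-}\le1-\dc,
\]
with equality exactly when $Q_+=Q_-$.

($\implies$) Given a solution $\zeta$, put $x_i=1/2+\ln(1+\zeta_i/K)$. For large $K$, this point lies in $[0,1]^N$ and meets the input constraint. Any two monomials differ by a factor of at most $((K+3)/(K-3))^4$, which is at most $1/(1-\dc)$ for large $K$. Since $p(\mathcal B)=1-\dc$, every class in $\mathcal B$ has probability at most $1/|\mathcal B|$. Hence $\TV(p,\pd)=1-p(\mathcal B)=\dc$.

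($\impliedby$) Always $\TV(p,\pd)\ge1-p(\mathcal B)\ge\dc$. A feasible input therefore has $Q_+=Q_-$ and gives a zero of $Q$.
\end{proof}

The preceding theorems concern exact feasibility. We next allow slack in both constraints, and consider a targeted attack on class $1$. For the one-hot target, \eqref{eq:js} strictly decreases in $p_1$, so the output constraint is a lower bound on the confidence $p_1$.

\begin{definition}[$\Lambda$-Gap BOSS Problem]
Let $d=1-I$, and fix $\Lambda\ge1$ and a rational $\epsilon\in(0,1/2)$. Given a linear classifier, $\xd\in[0,1]^N$ and $\ds>0$, distinguish these cases.

Yes: some $\x\in[0,1]^N$ has $d(\x,\xd)\le\ds$ and $p_1(\x;\theta)\ge1-\epsilon$.

No: every $\x\in[0,1]^N$ with $d(\x,\xd)\le\Lambda\ds$ has $p_1(\x;\theta)\le\epsilon$.
\end{definition}

\begin{theorem}\label{thm:gap}
For every $\epsilon$ and every integer $k\ge3$, $\Lambda$-Gap BOSS is \textbf{NP-hard} whenever $1\le\Lambda<(k-1)/(1+k^2C_1)$. In particular, for $C_1=10^{-4}$ it is \textbf{NP-hard} with $\Lambda=49$.
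\end{theorem}

\begin{proof}
We use the following theorem of Dinur, Guruswami, Khot and Regev \cite{dgkr}. For fixed $k\ge3$ and $\eta>0$, given a $k$-uniform hypergraph and a number $\tau>0$, it is \textbf{NP-hard} to distinguish minimum vertex cover size at most $\tau$ from at least $(k-1-\eta)\tau$.

Let $\xd$ be the all-zero image. By \eqref{eq:ssim}, every window satisfies
\begin{equation}\label{eq:black}
\frac{\mu_x^2}{\mu_x^2+C_1}\le1-S\le1.
\end{equation}
Assign disjoint $B\times B$ blocks to the vertices, in a square image with $L^2$ windows. Set $\ds=\tau(B+w-1)^2/L^2$, taking $L$ large enough that $\Lambda\ds<1$. Let $P$ range over the $(B-w+1)^2$ relative positions of a window inside a block. Write $\mu_{i,P}(\x)$ for the mean of that window in the block of vertex $i$.

Class $1$ has logit $0$. For each hyperedge $e$ and position $P$, add a class with the affine logit
\[
K\Big(1-\eta-\sum_{i\in e}\mu_{i,P}(\x)\Big).
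\]
Here $K=O(\log M)$ is an integer with $K\eta\ge\ln(M/\epsilon)$, and $M$ is the number of classes.

($\implies$) Given a cover of size at most $\tau$, set its blocks to $1$ and all other pixels to $0$. Only windows meeting these blocks have nonzero deficit, so $d\le\ds$. Every other class has logit at most $-K\eta$, so $p_1\ge1/(1+\epsilon)\ge1-\epsilon$.

($\impliedby$) Suppose every cover has size at least $(k-1-\eta)\tau$, and let $p_1(\x;\theta)>\epsilon$. All logits are then below $\ln(1/\epsilon)\le K\eta$. Thus $\sum_{i\in e}\mu_{i,P}>1-2\eta$ for all $e$ and $P$. By the usual threshold rounding, for each $P$ the vertices with $\mu_{i,P}\ge(1-2\eta)/k$ form a cover. Summing \eqref{eq:black} over the corresponding windows gives
\[
\frac{d(\x,\xd)}{\ds}\ge
\Big(\frac{B-w+1}{B+w-1}\Big)^2
\frac{k-1-\eta}{1+k^2C_1/(1-2\eta)^2}.
\]
This exceeds $\Lambda$ for a small constant $\eta$ and a large constant $B$. The last assertion follows with $k=100$.
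\end{proof}

\section{Convex Approach}

Taking $k=\lceil C_1^{-1/2}\rceil$ in Theorem~\ref{thm:gap} gives hardness within $(1/2-o(1))C_1^{-1/2}$ as $C_1\to0$. We match this order by minimizing a convex surrogate loss.

Let $\y=\xd\in[0,1]^N$ and $C=\min(C_1,C_2)$. For each window put
\[
t_1=|\mu_x-\mu_y|,\quad t_2=\sigma_{x-y},\quad
R_1=\mu_y^2+C_1,\quad R_2=\sigma_y^2+C_2,
\]
where $\sigma_{x-y}$ is the weighted standard deviation of $\x-\y$. Let $H(\x)$ be the average over all windows of $\sum_{i=1}^2t_i^2/(t_i+R_i)$. Given a rational confidence $c\in(0,1)$ and a rational accuracy $\eta\in(0,1/27]$, the algorithm solves
\begin{equation}\label{eq:alg}
\min_{\x\in[0,1]^N}\ \max\Big\{\frac{H(\x)}{9\ds}-1,\ \ln c-\ln p_1(\x;\theta)\Big\}
\end{equation}
to additive error $\eta$ and returns the point found.

\begin{theorem}\label{thm:alg}
For linear classifiers this algorithm runs in polynomial time. If some image in $[0,1]^N$ has $d\le\ds$ and $p_1\ge c$, then the returned image satisfies
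\[
d(\x,\xd)\le\big(28+14C^{-1/2}\big)\ds,\qquad
p_1(\x;\theta)\ge c\exp(-\eta).
\]
Consequently, $\Lambda$-Gap BOSS is solvable in polynomial time for $\Lambda\ge28+14C^{-1/2}$.
\end{theorem}

\begin{proof}
Each $t_i$ is a seminorm of $\x-\y$. The function $t^2/(t+R)$ is convex and increasing for $t\ge0$, with derivative at most $1$. Also, $-\ln p_1$ is a log-sum-exp of affine functions. So the objective in \eqref{eq:alg} is convex, has a Lipschitz bound of polynomial bit length, and can be evaluated efficiently to any precision. The ellipsoid method minimizes such a function over the cube to additive error $\eta$ in polynomial time \cite{gls}.

We now compare $H$ with $d$ on the cube. In each window $S=(1-a_1)(1-a_2)$, where
\[
a_1=\frac{t_1^2}{\mu_x^2+\mu_y^2+C_1}\in[0,1],\qquad
a_2=\frac{t_2^2}{\sigma_x^2+\sigma_y^2+C_2}\in[0,2].
\]
Since $a_1a_2\le\min(2a_1,a_2)\le\frac23(a_1+a_2)$,
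\[
\tfrac13(a_1+a_2)\le1-S\le a_1+a_2.
\]
By the triangle inequality and $(s+t)^2\le2s^2+2t^2$, the denominator of $a_i$ lies between $(t_i^2+R_i)/3$ and $3(t_i^2+R_i)$. Moreover, $t_i\le1$ and $2t_i\sqrt C\le t_i^2+R_i$, so
\[
t_i^2+R_i\le t_i+R_i\le\Big(1+\frac1{2\sqrt C}\Big)(t_i^2+R_i).
\]
Combining these bounds and averaging gives
\[
\frac H9\le d\le3\Big(1+\frac1{2\sqrt C}\Big)H.
\]
Under the hypothesis, the optimum of \eqref{eq:alg} is therefore at most $0$. The returned point has $H\le9(1+\eta)\ds$ and $p_1\ge c\exp(-\eta)$, which gives both bounds.

For the gap problem, take $c=1-\epsilon$ and a constant $\eta$ with $c\exp(-\eta)>\epsilon$. Evaluating $d$ exactly and $p_1$ to constant precision at the returned point distinguishes the two cases.
\end{proof}

\section{Conclusion}

With SSIM and JS divergence, BOSS is $\ER$-hard for linear classifiers at every fixed pair of rational tolerances in $(0,1)$, and its exact-output version is $\ER$-complete. Total variation gives the same lower bound with the MSE. For targeted attacks on linear classifiers with $C_1\le C_2$, the best polynomial-time factor for SSIM distortion is $\Theta(C_1^{-1/2})$ as $C_1\to0$, unless $\mathbf P=\mathbf{NP}$.

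Two questions remain. We do not prove membership in $\ER$ for $\dc>0$, where the output constraint is transcendental. Our linear classifiers also have a growing number of classes, so the case of two classes and no hidden layer is not settled here.

\end{document}
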